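# The Price of a Shallow Correction: Exact Error of Two-Stage Neural Entropy Estimation on the Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

The REMEDI estimator of differential entropy first fits a Gaussian mixture by cross-entropy, and then corrects it with a neural network through the Donsker–Varadhan formula. Its consistency theorem uses two hidden layers. We determine what is lost with one hidden layer on one of the method's benchmarks, the uniform distribution on the $d$-dimensional unit ball.

The correction may have arbitrary weights and continuous activations. The base may have any number of components, provided its bandwidth is much larger than $\sqrt{\log d}/d$ and its cross-entropy is within $\log d$ of the entropy. At width $d^a$, with $a\ge1$ not an even integer, the optimal error as $d\to\infty$ is a step function of $a$. It is infinite for $a<2$, equals $\frac12\log(2\pi/e)\approx0.419$ nats for $2<a<4$, and is of order $1/a$ thereafter. A fixed accuracy $\varepsilon$ therefore costs width $d^{\Theta(1/\varepsilon)}$.

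In contrast, width $O(d^2)$ reaches every fixed accuracy if the base is chosen jointly with the correction, and $O(d^2/\sqrt\varepsilon)$ ReLU units suffice with two hidden layers. For products of balls, and bases with bounded means and bandwidth bounded below, we also prove a non-asymptotic bound under which one hidden layer needs width $\exp(\Omega(d^{1/10}))$.

## 1. Introduction

An estimator that combines a simple density model with a learned correction has two places in which to spend its parameters. In REMEDI (Nilsson et al., 2024), the model is a Gaussian mixture $Q$ trained as in KNIFE (Pichler et al., 2022). The correction is a network $T$, trained after $Q$ has been frozen. Nilsson et al. prove consistency, up to any prescribed precision, for ReLU networks with two hidden layers. In their experiments on the uniform ball, such a correction improves substantially on the mixture alone.

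This raises two questions about improving the method. Can the correction be reduced to one hidden layer at a moderate cost in width? And can a richer mixture make up for the missing layer? The second is plausible, since the logarithm of a mixture is a soft maximum of quadratics and so resembles a second layer.

We answer both questions for the ball. The mixture can replace the second layer. Unless its components are extremely narrow, however, it can do so only by fitting the data badly, which the first training stage prevents. The paper makes four contributions.

- We find the limiting error of one-hidden-layer corrections of width $d^a$, for $a\ge1$ not an even integer. The lower bound holds for all mixtures with bandwidth $\gg\sqrt{\log d}/d$ and excess cross-entropy at most $\log d$. A single Gaussian attains it.
- We show that, at bandwidth of order $d^{-1/2}$, width $d^{\Omega(1/\varepsilon)}$ remains necessary for every base with excess cross-entropy $o(d)$. This is sharp: some bases of that bandwidth with excess $O(d)$ need only width $O(d^2)$.
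- We show that the restrictions on depth and on bandwidth are also necessary.
- For products of balls, we prove a bound valid in every dimension, for bases with bounded means and bandwidth bounded below. It gives log-concave targets on which polynomial width leaves an error of $d/\mathrm{polylog}(d)$ nats.

## 2. Related works

Depth separation for function approximation goes back to Eldan and Shamir (2016) and Daniely (2017). Safran and Shamir (2017) treat the indicator of a ball. Safran et al. (2019) show that Lipschitz radial functions admit shallow approximations of polynomial width at each fixed accuracy. Recent work proves $L^2$ separations without weight restrictions under compactly supported, Gaussian and product distributions (Safran, 2026; Bortolotto et al., 2026; arXiv:2612.41251). Konovalov et al. (2008) compare ridge and polynomial approximation of radial classes in $L^2$.

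These results do not bound the Donsker–Varadhan loss. That loss controls a correction only in $L^1$ on the support of the data, and it rewards arbitrarily negative values outside the support. Moreover, the function to be approximated depends on a base with unlimited parameters.

Closer to our setting, Martens et al. (2013) prove lower bounds for restricted Boltzmann machines, and Domingo-Enrich (2021) separates shallow from deep discriminators. Both restrict the weights. Multiplying a Gaussian by ridge functions is projection pursuit density estimation (Friedman et al., 1984), so our bounds apply to that model too. The limitations found by McAllester and Stratos (2020) concern sample size, whereas ours persist with infinitely many samples.

We borrow the classical observation that a homogeneous polynomial vanishing on the ridge directions gives a differential operator that annihilates the network (Vostrecov and Kreines, 1961; Lin and Pinkus, 1993). To it we add test functions that are nonnegative outside the support, a rigidity property of well-fitted mixtures, and a limiting differential equation that identifies the error.

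## 3. Method

### 3.1. Preliminary concepts

Write $H$ for differential entropy and $R$ for relative entropy. For a target $P$, a base $Q$ with density $q$, and a correction $T$, the error of the population REMEDI loss is

$$\mathcal E(Q,T)=-\mathbb E^P\log q-\mathbb E^PT+\log\mathbb E^Qe^T-H(P).$$

It equals $R(P\|\tilde P)$, where $\tilde P$ has density $\tilde p\propto qe^T$ (Nilsson et al., 2024, Appendix B). We set $\mathcal E=\infty$ if $\mathbb E^Qe^T=\infty$.

For a fixed base and a compact family of ReLU networks, the estimator converges almost surely to $H(P)+\inf_T\mathcal E(Q,T)$ (ibid., Appendix A). Lower bounds on $\mathcal E$ are thus lower bounds on its limiting bias.

A **shallow correction of width $W$** is a function

$$T(x)=\sum_{i=1}^W\sigma_i(w_i\cdot x),$$

with arbitrary $w_i\in\mathbb R^d$ and arbitrary continuous $\sigma_i$. This includes every ReLU network with one hidden layer of $W$ units.

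A **base** is a finite Gaussian mixture. Its **bandwidth** $h(Q)$ is the largest $h\le d^{-1/2}$ such that every component covariance is $\succeq h^2I$.

Let $P_d$ be uniform on the unit ball $B\subset\mathbb R^d$, and let $\gamma_d=N(0,I/d)$. Stirling's formula gives $R(P_d\|\gamma_d)=\frac12\log d+O(1)$. We call a sequence of bases $Q_d$ **fitted** if

$$R(P_d\|Q_d)\le\log d\quad\text{for large }d,\qquad\text{and}\qquad \frac{d\,h(Q_d)}{\sqrt{\log d}}\to\infty.$$

The first condition holds whenever the first training stage does at least as well as $\gamma_d$. The number of components and their means are unrestricted.

### 3.2. A one-dimensional problem

Under $P_d$, the rescaled depth $-d\log|x|$ has the law $\mathrm{Exp}(1)$. For $k\ge1$, define

$$\Gamma_k=\inf\big\{R(\mathrm{Exp}(1)\,\|\,g):\ g\text{ is a density on }\mathbb R,\ \log g\text{ is a polynomial of degree}\le k\big\}.$$

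Integrability forces the degree to be even. Hence $\Gamma_1=\infty$ and $\Gamma_{2i+1}=\Gamma_{2i}$. Matching the mean and variance gives $\Gamma_2=\frac12\log(2\pi/e)$.

**Proposition 3.1.** *There are absolute constants $c,C>0$ such that $c/k\le\Gamma_k\le C/k$ for all $k\ge2$.*

### 3.3. Theoretical results

**Theorem 3.2.** *Fix $a\ge1$ and let $k=\lfloor a\rfloor$. Let $T_d$ be shallow corrections of width at most $d^a$. Let $Q_d$ be bases, put $R_d=R(P_d\|Q_d)$, and assume*

$$1+R_d=o\big(d^2h(Q_d)^2\big).\tag{1}$$

1. *Then $\liminf_d\mathcal E(Q_d,T_d)\ge\Gamma_{k+1}$.*
2. *If also $R_d\le d^{o(1)}$, then $\liminf_d\mathcal E(Q_d,T_d)\ge\Gamma_k$. In particular, this holds for all fitted bases.*

**Proposition 3.3.** *Fix $k\ge2$ and $\varepsilon>0$. For all large $d$, some shallow correction of width at most $4^k(d+1)^k$ has $\mathcal E(\gamma_d,T)\le\Gamma_k+\varepsilon$. The same error is reached by one hidden layer of at most $d^{2k+1}$ ReLU units.*

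Together, these identify the optimal limiting error for fitted bases at width $d^a$. It is $\Gamma_{\lfloor a\rfloor}$ whenever $a\ge1$ is not an even integer.

| Width exponent | $1\le a<2$ | $2<a<4$ | $2i<a<2i+2$ |
|---|---|---|---|
| Optimal limiting error | $\infty$ | $\frac12\log(2\pi/e)$ | $\Gamma_{2i}\asymp1/i$ |

By Proposition 3.1, for each small fixed $\varepsilon$ and all large $d$, error $\varepsilon$ requires width $d^{c/\varepsilon}$ under (1). It is reached with $d^{C/\varepsilon}$ ReLU units. Theorem 3.2 is proved in Appendix A, and the two propositions in Appendix B.

## 4. Examples

### 4.1. Removing the assumptions

Each restriction in Theorem 3.2 is needed.

**Theorem 4.1.** *Let the target be $P_d$ and fix $0<\varepsilon<1$.*

1. *(Joint choice of base and correction.) For all large $d$, there are a base $Q$ and a shallow correction of width at most $16(d+1)^2$ with $\mathcal E\le\varepsilon$. The base has $O_\varepsilon(1)$ components, $h(Q)=\Omega_\varepsilon(d^{-1/2})$ and $R(P_d\|Q)=O_\varepsilon(d)$.*
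2. *(Two hidden layers.) For every $d\ge2$, a ReLU network with $O(d^2/\sqrt\varepsilon)$ units in the first hidden layer and two in the second has $\mathcal E(\gamma_d,T)\le\varepsilon$.*
3. *(Narrow components.) If $h_d=o(1/d)$, there are bases of bandwidth $h_d$ with $\mathcal E(Q_d,0)\to0$.*

Part 1 shows that the $o(\cdot)$ in (1) cannot be replaced by $O(\cdot)$. It also isolates the cost of two-stage training. Within one model class, a jointly chosen base needs width $O(d^2)$, while a base chosen by cross-entropy needs width $d^{\Omega(1/\varepsilon)}$. The proofs are in Appendix C.

### 4.2. Products of balls

On one ball, the error at width $d^3$ is only a constant. Errors accumulate over independent blocks, even when the base and the correction couple the blocks.

**Theorem 4.2.** *Let $D,j\ge2$ and $r\ge1$ be integers, and let $0<\sigma\le1$. Let the target be $P_D^{\otimes r}$, in dimension $d=Dr$. Let $Q$ be any base whose means have norm at most $\sqrt r$ and whose covariances are $\succeq(\sigma^2/D)I$. Every shallow correction of width $W\le\frac1{32}\binom{D+j-1}{j}$ satisfies*

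$$\mathcal E(Q,T)\ge c\,r\,\sigma^4j^{-8},$$

*where $c>0$ is absolute.*

With $j=D$, the error is at least $c\sigma^4d/D^9$ whenever $W\le2^{D-6}$. For fixed $\sigma$, this has two consequences.

- With $D$ a large enough multiple of $\log d$, any given polynomial width leaves error $\Omega(d/\log^9d)$.
- With $d=D^{10}$, bounded error requires width $\exp(\Omega(d^{1/10}))$.

On the same targets, summing $r$ copies of the network of Theorem 4.1(2), each with accuracy $\varepsilon/r$, gives error $\varepsilon$ with base $N(0,I/D)$ and $O(d^2/\sqrt\varepsilon)$ units. Theorem 4.2 is proved in Appendix D.

## 5. Conclusion / Future work

On the ball, a shallow correction of polynomial width to a fitted base does no better in the limit than a polynomial in $|x|^2$. Extra mixture components do not change this. The second hidden layer used for REMEDI therefore reduces the width from $d^{\Theta(1/\varepsilon)}$ to $O(d^2/\sqrt\varepsilon)$.

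Our results concern the population loss. The lower bounds do not apply to the deeper architecture of the original experiments. We do not claim that the jointly chosen base is practical, since its distance from the data may make $\mathbb E^Qe^T$ hard to estimate by sampling. The error at widths comparable to $d^{2i}$ remains open, as does the best power of $j$ in Theorem 4.2.

## Appendix A. The lower bound on the ball

### A.1. Notation and assumptions

Let $p_0=1/\mathrm{vol}(B)$ and $d\mu=p_0\,dx$ on all of $\mathbb R^d$. Put

$$\theta=x/|x|,\qquad t=-d\log|x|,\qquad\tau=\tfrac d2(1-|x|^2).$$

With $d\theta$ the uniform probability measure on the sphere, $d\mu=e^{-t}\,dt\,d\theta$. The ball is $\{t\ge0\}$. Under $\mu$, the variable $\tau$ has density $(1-2\tau/d)^{d/2-1}$ on $\tau<d/2$.

A *shell* is a set $\{|t|\le L\}$ with $L$ independent of $d$. We always have $\tau\le t$, and $\tau=t+O(1/d)$ on shells.

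Let $f=\log(\tilde p/p_0)$. Then $\int e^f\,d\mu=1$ and $\mathcal E=-\int_Bf\,d\mu$. Consequently

$$\mathcal E=\int\Phi(t,f)\,d\mu,\qquad\Phi(t,y)=e^y-(1+y)\mathbf 1_{t>0}\ge0,\tag{2}$$

$$\int f_+\,d\mu\le1,\qquad\int_B|f|\,d\mu\le\mathcal E+2.\tag{3}$$

For a function $\pi$ on $\mathbb R$, let $J(\pi)=\int\Phi(t,\pi(t))e^{-t}\,dt$. Minimizing over an additive constant in $\pi$ gives the relative entropy from $\mathrm{Exp}(1)$ to the density proportional to $e^{\pi(t)-t}$. Thus

$$\Gamma_k=\inf\{J(\pi):\pi\text{ a polynomial of degree}\le k\}.\tag{4}$$

To prove Theorem 3.2, we may pass to a subsequence along which $\mathcal E$ converges to its lower limit, and assume that this limit is finite. We set $j=k+1\ge2$ and $\kappa=2j$. Constants in this appendix are independent of $d$, which is taken large.

### A.2. Rigidity of the base

Near the sphere, a well-fitted base has nearly the same radial dependence as $\gamma_d$.

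**Lemma A.1.** *Assume (1). Let $v=\log(q/p_0)-t$ and $u(\theta)=\int_0^1v(t,\theta)\,dt$. Then $\int|u|\,d\theta\le C(1+R_d)$, and $v-u\to0$ in $L^1(\mu)$ on every shell.*

*Proof.* The first claim follows from (3) applied with $T=0$.

Write $h=h(Q)$. The function $\log q+|x|^2/(2h^2)$ is a log-sum-exp of convex functions, so it is convex. Parametrize a ray by $s=d(1-|x|)$. For $|s|\le d/2$, using $h\le d^{-1/2}$,

$$\partial_s^2v\ge-(dh)^{-2}-4/d\ge-\rho,\qquad\rho=5(dh)^{-2}.$$

Hence $w=v+\rho s^2/2$ is convex there. Put $Y=dh\sqrt{1+R_d}$. By (1), $Y\to\infty$ and $Y=o(d)$.

Let $Z(\theta)=\int e^v\,dt$, so that $\int Z\,d\theta=1$. For $|s|\le Y$, convexity, Jensen's inequality and $ds/dt\le2$ give

$$w(s)\le\int_{s-1/2}^{s+1/2}w\le\log(2Z)+\rho Y^2\le U(\theta):=2Z(\theta)+5(1+R_d).$$

By continuity, $v=u(\theta)$ at some $s_0\in[0,1]$. A convex function bounded above by $U$ on $[s_0-Y/2,s_0+Y/2]$ satisfies, on that interval,

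$$|w(s)-w(s_0)|\le\frac{2|s-s_0|}{Y}\,\big(U-w(s_0)\big).$$

On a shell, this gives $|v-u|\le C\big((U+|u|)/Y+\rho\big)$. The integral of this bound over $\theta$ is $O\big(\sqrt{1+R_d}/(dh)\big)$, which tends to zero. ∎

Define $S=T-\log\mathbb E^Qe^T+\tau$, a shallow correction plus a quadratic. Lemma A.1 gives

$$S=f-u(\theta)+o(1)\quad\text{in }L^1(\mu)\text{ on every shell.}\tag{5}$$

For fixed $s$, the function $S_s(x)=S(x)-S(e^{-s/d}x)$ is also a shallow correction plus a quadratic, with the same directions. The term $u$ cancels:

$$S_s=f(t,\theta)-f(t+s,\theta)+o(1)\quad\text{in }L^1(\mu)\text{ on every shell.}\tag{6}$$

### A.3. An operator that annihilates the correction

The statements of this subsection hold for all $d\ge2$ and $j\ge2$, with $\kappa=2j$.

**Lemma A.2.** *Let $w_1,\dots,w_W\in\mathbb R^d$, where $W\le N=\binom{d+j-1}{j}$. There is a homogeneous polynomial $b$ of degree $\kappa$ with*

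$$0\le b(\xi)\le|\xi|^\kappa,\qquad\int b\,d\theta=W/N,$$

*such that $m(\xi)=|\xi|^\kappa-b(\xi)$ has the following property. Let $A$ be a shallow correction with directions $w_i$, plus a quadratic. Let $F$ have compact support and bounded weak derivatives up to order $\kappa$. Then $\int A\,m(\partial)F\,d\mu=0$.*

*Proof.* The homogeneous polynomials of degree $j$ form an $N$-dimensional subspace of $L^2(d\theta)$. Choose an orthonormal basis $e_1,\dots,e_N$ whose last $N-W$ members vanish at every $w_i$. Rotation invariance gives $\sum_ne_n(\xi)^2=N|\xi|^\kappa$.

Put $b=N^{-1}\sum_{n\le W}e_n^2$. Then $m(w_i)=0$, so for smooth $\sigma$,

$$m(\partial)\,\sigma(w_i\cdot x)=m(w_i)\,\sigma^{(\kappa)}(w_i\cdot x)=0.$$

Quadratics are annihilated because $\kappa\ge4$. Integrate by parts, and approximate continuous $\sigma$ locally uniformly by smooth functions. ∎

For a tensor, let $\|\cdot\|$ denote its norm as a multilinear form. By Banach's theorem (1938), the norm of a symmetric multilinear form on Euclidean space equals the maximum modulus of its polynomial on the unit sphere. The symmetric tensor $M$ of $m$ therefore has norm at most 1, and so does that of $b$.

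Expanding all but one index in coordinates writes a tensor $A$ of order $i$ as a sum of $d^{i-1}$ rank-one tensors, each of norm at most $\|A\|$. So if $A_1,\dots,A_n$ have positive orders summing to $\kappa$, then

$$|\langle M,A_1\otimes\dots\otimes A_n\rangle|\le d^{\kappa-n}\prod_l\|A_l\|.\tag{7}$$

The same holds for the tensor of $b$. We combine (7) with the chain rule

$$m(\partial)[G(\varphi)]=\sum_{\mathcal P}G^{(|\mathcal P|)}(\varphi)\,\Big\langle M,\bigotimes_{I\in\mathcal P}\nabla^{|I|}\varphi\Big\rangle,\tag{8}$$

where $\mathcal P$ ranges over the partitions of $\{1,\dots,\kappa\}$. The partition into singletons contributes $G^{(\kappa)}(\varphi)\,m(\nabla\varphi)$.

### A.4. Control outside the support

The bounds (3) allow $f$ to be arbitrarily negative outside $B$, and near a direction $w_i$ it can be. The next lemma limits this in the directions where $b$ is small.

**Lemma A.3.** *For each $L\ge1$ there are $c_L,C_L>0$ such that, for large $d$,*

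$$\int_{\{|t|\le L,\ b(\theta)\le c_L\}}|f|\,d\mu\le C_L.$$

*Proof.* Put $\lambda=4(L+1)$ and $\varphi=\tau-\lambda b(x)$. Subtracting $\lambda b$ moves the level sets of $\varphi$ into the ball wherever $b$ is large.

For an integer $n>\kappa$ chosen below, take $G\in C^\kappa(\mathbb R)$ with $G(y)=(y+L+1)_+^n$ for $y\le0$ and $G(y)=0$ for $y\ge1$. Let

$$\psi=d^{-\kappa}m(\partial)[G(\varphi)].$$

Its support lies in $\{-L-1\le\tau\le1+\lambda\}$. There, $\nabla\varphi=-d(\theta+O(1/d))$ and $\|\nabla^i\varphi\|\le2d$ for $1\le i\le\kappa$. By (7) and (8), $|\psi|\le C$.

At a point of the support outside $B$, we have $-L-1\le\varphi<0$ and $b(\theta)\le b(x)\le1/4$. Thus $d^{-\kappa}m(\nabla\varphi)\ge3/4-o(1)$. Also,

$$0\le G^{(i)}(\varphi)\le\Big(\frac{L+1}{n-\kappa}\Big)^{\kappa-i}G^{(\kappa)}(\varphi)\qquad(i<\kappa).$$

For a large enough $n$, depending only on $L$ and $\kappa$, it follows that $\psi\ge\frac12G^{(\kappa)}(\varphi)\ge0$ outside $B$. Take $c_L=1/(4\lambda)$. On $\{-L\le t<0,\ b(\theta)\le c_L\}$ we have $\varphi\ge-L-\frac12$, and so $\psi\ge c>0$.

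Apply Lemma A.2 to $S_s$ with $s=L+1$. On the support of $\psi$, we have $t+s\ge0$, so (3) bounds the integral of $|f(t+s,\theta)\psi|$. By (6), $|\int f\psi\,d\mu|\le C$. Using (3) again,

$$\int_{B^c}f_-\psi\,d\mu\le C+\int_{B^c}f_+\psi\,d\mu+\int_B|f\psi|\,d\mu\le C'.$$

Together with (3) and the lower bound on $\psi$, this proves the claim. ∎

### A.5. The limiting equation

Let $\Delta$ be the Laplacian and define, on the sphere,

$$\beta(\theta)=\sum_{i=0}^j\big(d^{-i}\Delta^ib(\theta)\big)^2.$$

By (7), each $d^{-i}\Delta^ib$ is a homogeneous polynomial bounded by $C$ on the sphere. By Banach's theorem, the derivatives of $\beta(x/|x|)$ up to order $\kappa$ then have bounded norm on shells.

If $Y_\ell$ is a homogeneous harmonic polynomial of degree $\ell$, then

$$\Delta(|x|^{2i}Y_\ell)=2i(2i+2\ell+d-2)\,|x|^{2i-2}Y_\ell.$$

Expanding $b$ in spherical harmonics and using orthogonality gives

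$$\int\beta\,d\theta\le C\int b^2\,d\theta\le CW/N\le Cd^{a-j}.$$

Note that $0<j-a\le1$. Put $\eta=d^{-(j-a)/(2\kappa)}$ and $\chi(\theta)=\omega(\beta(\theta)/\eta)$. Here $\omega$ is a fixed smooth function with values in $[0,1]$, equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. By Markov's inequality, $\int\chi\,d\theta\to1$. Define

$$\bar f_d(t)=\frac{\int f(t,\theta)\chi(\theta)\,d\theta}{\int\chi\,d\theta}.$$

Since $b\le\sqrt\eta$ on $\{\beta\le\eta\}$, Lemma A.3 bounds $\bar f_d$ in $L^1$ on each compact interval. Along a subsequence, $\bar f_d$ converges against compactly supported continuous functions to a Radon measure $f_\infty$.

**Lemma A.4.** *Let $\mathcal D=\partial_t^2-\partial_t$. Then $\partial_t\mathcal D^jf_\infty=0$ in the sense of distributions. If $R_d\le d^{o(1)}$, then $\mathcal D^jf_\infty=0$.*

*Proof.* Fix $G\in C_c^\infty(\mathbb R)$ and put $\psi=d^{-\kappa}m(\partial)[\chi(\theta)G(\tau)]$. We claim that

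$$\psi=\chi(\theta)\,(\mathcal D^jG)(t)+O(\sqrt\eta),\tag{9}$$

with the error supported in the intersection of $\{\beta\le\eta\}$ with a shell. There are three contributions.

*Terms in which $\chi$ is differentiated.* We have $\|\nabla^i\chi\|\le C\eta^{-\kappa}$ and $\|\nabla^i\tau\|\le2d$. By (7), these terms contribute $O(\eta^{-\kappa}/d)=O(d^{-1/2})$, which is $O(\sqrt\eta)$.

*The term $\chi\,d^{-\kappa}\Delta^j[G(\tau)]$.* Direct differentiation gives

$$d^{-2}\Delta[G(\tau)]=(1-2\tau/d)\,G''(\tau)-G'(\tau).$$

So this term equals $\chi\,(\mathcal D^jG)(t)+O(1/d)$.

*The term $-\chi\,d^{-\kappa}b(\partial)[G(\tau)]$.* Since $\tau$ is quadratic, the chain rule reduces to Hobson's formula

$$b(\partial)[G(\tau)]=\sum_{i=0}^j\frac{(-d)^{\kappa-i}}{2^i\,i!}\,G^{(\kappa-i)}(\tau)\,\Delta^ib(x).$$

By the definition of $\beta$, this term is $O(\sqrt\eta)$. This proves (9).

By Lemma A.2, $\int S_s\psi\,d\mu=0$. Using (6), (9) and Lemma A.3,

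$$\int\big(\bar f_d(t)-\bar f_d(t+s)\big)(\mathcal D^jG)(t)\,e^{-t}\,dt\to0.$$

The operator $\mathcal D$ is symmetric for the weight $e^{-t}$. Hence $\mathcal D^jf_\infty$ is invariant under every translation, which is the first assertion.

For the second, use $\int S\psi\,d\mu=0$ and (5). Since $\int(\mathcal D^jG)e^{-t}\,dt=0$, the function $u$ contributes only through the error in (9). By Lemma A.1, its contribution is $O(\sqrt\eta\,(1+R_d))=o(1)$. Therefore $\int\bar f_d\,(\mathcal D^jG)\,e^{-t}\,dt\to0$. ∎

### The result

*Proof of Theorem 3.2.* Distributional solutions of a constant-coefficient ordinary differential equation are classical. By Lemma A.4,

$$f_\infty(t)=\pi_1(t)+e^t\pi_2(t)$$

for polynomials $\pi_1,\pi_2$. We have $\deg\pi_1\le j=k+1$ in part 1, and $\deg\pi_1\le k$ in part 2.

The function $\Phi$ is nonnegative and convex in $y$. By (2) and Jensen's inequality,

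$$\mathcal E\ge\Big(\int\chi\,d\theta\Big)\,J(\bar f_d).$$

Let $\zeta\in C_c(\mathbb R\setminus\{0\})$ take values in $[0,1]$. The tangent inequality for $\Phi$ gives

$$J(\bar f_d)\ge\int\zeta\,\Phi(t,f_\infty)\,e^{-t}\,dt+\int\zeta\,\partial_y\Phi(t,f_\infty)\,(\bar f_d-f_\infty)\,e^{-t}\,dt.$$

The last integral tends to zero. Letting $\zeta$ increase to 1 yields $\lim\mathcal E\ge J(f_\infty)$.

In particular, $J(f_\infty)$ is finite. Since $\Phi(t,y)\ge|y|-2$ for $t>0$, the integral $\int_0^\infty|f_\infty|e^{-t}\,dt$ is finite too. This forces $\pi_2=0$, and (4) completes the proof. ∎

## Appendix B. The limiting constants and their attainment

*Proof of Proposition 3.1.* The Laguerre polynomials $L_i$ are orthonormal for $e^{-t}\,dt$ on $(0,\infty)$, and $|L_i(t)|\le e^{t/2}$ there (Szegő, 1975). Their explicit series gives $1+is\le L_i(-s)\le e^{is}$ for $s\ge0$. Put $K_n=(n+1)^{-1}\sum_{i=0}^nL_i$. For $t,s\ge0$,

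$$\int_0^\infty K_n^2e^{-t}\,dt=\frac1{n+1},\qquad K_n(t)^2\le e^t,\qquad K_n(-s)^2\ge1+ns.$$

*Upper bound.* For $y\le0$, we have $e^y-1-y\le|y|$. Hence, for $n\ge2$,

$$\Gamma_{2n}\le J(-K_n^2)\le\frac1{n+1}+\frac1{e(n-1)}.$$

*Lower bound.* Let $\deg\pi\le k$ and $F=\pi K_k^2$, so that $\deg F\le3k$. Define

$$I_1=\int_0^\infty|F|e^{-2t}\,dt,\qquad I_2=\int_0^\infty F^2e^{-4t}\,dt,\qquad A=\sup_{t\ge0}|F|e^{-2t}.$$

Expand $F$ in the functions $2L_i(4t)$, which are orthonormal for $e^{-4t}\,dt$. Cauchy–Schwarz gives $A^2\le16kI_2$, and $|F(-s)|\le C\sqrt{kI_2}$ for $0\le s\le1/k$. Since $I_2\le AI_1$, we get $I_2\le16kI_1^2$. For these $s$, it follows that

$$|\pi(-s)|\le|F(-s)|\le C\int_0^\infty|\pi|\,\big(kK_k^2e^{-t}\big)\,e^{-t}\,dt.$$

The factor in parentheses is at most $k$, and its integral against $e^{-t}\,dt$ is at most 1. For every $\delta>0$, we have $|y|\le\delta+C_\delta(e^y-1-y)$ on $\mathbb R$. Choosing $\delta$ small gives

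$$|\pi(-s)|\le\tfrac12+C'kJ(\pi).$$

So either $J(\pi)\ge1/(2C'k)$, or $\pi\ge-1$ on $[-1/k,0]$. In the second case, $J(\pi)\ge1/(ek)$. ∎

*Proof of Proposition 3.3.* Choose $\pi$ of degree at most $k$ with $J(\pi)<\Gamma_k+\varepsilon$. It has even degree at least 2 and a negative leading coefficient.

The density of $\gamma_d$ is proportional to $e^\tau$. For $T=\pi(\tau)-\tau$, the inequality $\log z\le z-1$ gives

$$\mathcal E(\gamma_d,T)\le\int e^{\pi(\tau)}\,d\mu-1-\int_B\pi(\tau)\,d\mu.$$

The density of $\tau$ tends to $e^{-\tau}$ and is at most $e^{-(1-2/d)\tau}$. By dominated convergence, the right side tends to $J(\pi)$.

As a polynomial in $x_1^2,\dots,x_d^2$, the function $T$ has at most $(d+1)^k$ monomials. Each is a product of $n\le2k$ coordinates, and

$$y_1\cdots y_n=\frac1{2^nn!}\sum_{e\in\{\pm1\}^n}e_1\cdots e_n\Big(\sum_ie_iy_i\Big)^n.$$

Thus $T$ has width $W\le4^k(d+1)^k$.

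For ReLU units, note that each ridge term has coefficient $O(d^k)$, and that its argument lies in $[-2k,2k]$ on the cube $[-1,1]^d$. Piecewise linear interpolation with $O(d^{k+1/2})$ units approximates it there to within $1/(dW)$.

Add the term $-\lambda\sum_i(|x_i|-1)_+$, which takes $2d$ units. As $\lambda\to\infty$, the contribution to $\mathbb E^{\gamma_d}e^T$ from outside the cube vanishes. So for large $\lambda$ the error increases by at most $3/d$. The number of units is $O(d^{2k+1/2})$. ∎

## Appendix C. Proof of Theorem 4.1

### C.1. Joint choice of base and correction

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and let $Z$ be standard normal. The convolution of $\mathrm{Exp}(1)$ with $\phi_\sigma$ has density

$$e^{-t+\sigma^2/2}\Pr(Z\le t/\sigma-\sigma).$$

By dominated convergence, the relative entropy from $\mathrm{Exp}(1)$ to this density tends to zero as $\sigma\to0$.

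Fix a small $\sigma$. Approximate the convolution pointwise by finite mixtures with positive centers, and give a small fixed weight to $\phi_\sigma(t-1)$. The log-densities are then dominated by a quadratic. We obtain

$$g(t)=\sum_{i=1}^Mc_i\phi_\sigma(t-y_i),\qquad c_i,y_i>0,\qquad R(\mathrm{Exp}(1)\|g)<\varepsilon.$$

Write

$$g(t)e^t=e^{-t^2/(2\sigma^2)}\sum_ic_i'e^{a_it},\qquad a_i=1+y_i/\sigma^2,\quad c_i'>0.$$

The function $e^{a_i\tau}$ is proportional to the density of $N(0,I/(a_id))$. So $q\propto\sum_ic_i'e^{a_i\tau}$ defines a base with $M$ components and bandwidth $\Omega_\varepsilon(d^{-1/2})$. Some component has weight at least $1/M$, which gives $R(P_d\|Q)=O_\varepsilon(d)$.

Take $T=-\tau^2/(2\sigma^2)$. By Appendix B, it has width at most $16(d+1)^2$. Since $qe^T\propto g(\tau)e^\tau$, dominated convergence gives $\mathcal E(Q,T)\to R(\mathrm{Exp}(1)\|g)$. ∎

### C.2. Two hidden layers

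Put $\delta=\sqrt{2\varepsilon}/d$, and define

$$\rho(y)=\max\{2zy-z^2:\ z\in\delta\mathbb Z,\ |z|\le2+\delta\}.$$

This convex function takes $O(1/\delta)$ ReLU units. It satisfies $0\le\rho(y)\le y^2$ everywhere, and $\rho(y)\ge y^2-\delta^2/4$ on $[-2,2]$. With $\lambda=8/\varepsilon$, set

$$s(x)=\sum_i\rho(x_i),\qquad\tilde\tau=\tfrac d2(1-s),\qquad T=-\tilde\tau_+-(\lambda-1)(-\tilde\tau)_+.$$

For the base $\gamma_d$, we have $qe^T\propto e^{f_0}$, where $f_0=\tau-\tilde\tau-\lambda(-\tilde\tau)_+$. On $B$, $f_0\ge-\varepsilon/4$. Everywhere, $f_0\le-\frac{\lambda d}2(s-1)_+$.

The set $K=\{s\le1\}$ lies in $[-2,2]^d$, and hence in the ball of squared radius $1+\varepsilon/(2d)$. So $\mu(K)\le e^{\varepsilon/4}$.

Convexity and $s(0)=0$ give $\{s\le1+y\}\subset(1+y)K$ for $y\ge0$. If $Y$ is exponential with rate $\lambda d/2$, then

$$\int e^{f_0}\,d\mu\le\mu(K)\,\mathbb E(1+Y)^d\le\frac{e^{\varepsilon/4}}{1-2/\lambda}.$$

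Therefore $\mathcal E\le\varepsilon/2-\log(1-\varepsilon/4)\le\varepsilon$. ∎

### C.3. Narrow components

Let $q$ be the density of $P_d*N(0,h^2I)$, where $dh\to0$. With $Z$ standard normal in $\mathbb R^d$,

$$q(x)/p_0=\Pr\big(dh\,x\cdot Z+\tfrac12dh^2|Z|^2\le\tau(x)\big).$$

This function is radial and log-concave, so its minimum on $B$ is attained at $|x|=1$. That minimum tends to $1/2$. For each $y>0$, the function tends to 1 uniformly on $\{\tau\ge y\}$, while $P_d(\tau<y)\le y$. The relative entropy from $P_d$ to $q$ thus tends to zero.

For each $d$, Riemann sums for the convolution converge uniformly on $B$. They give finite mixtures with the same property. ∎

## Appendix D. Proof of Theorem 4.2

We construct a distribution with larger entropy than the target and the same expectation of $T$. All constants in this appendix are absolute.

### D.1. One block

Work in $\mathbb R^D$, with $\mu$ and $\tau$ defined in that dimension and $\kappa=2j$. Given $W\le N/32$ directions, take $b$ and $m$ from Lemma A.2.

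**Lemma D.1.** *Let $0<\ell\le c_0\kappa^{-3}$, with $c_0$ small, and put $\delta=\ell\sin^2\frac{\pi}{2\kappa+2}\asymp\ell/\kappa^2$. There is a Lipschitz vector field $V$, supported on a set $\Omega\subset2B$, such that $\psi=\operatorname{div}V$ has the following properties.*

1. *It integrates to zero against every shallow correction with the given directions.*
2. *Almost everywhere, $|V|\le4\ell/D$ and $|\psi|\le2$, and $\psi\ge\frac12$ on $\Omega\setminus B$.*
3. *$\mu(\Omega)\le C\ell$ and $\delta/4\le\mu(\Omega\setminus B)\le C\delta$.*

*Proof.* Let $U_\kappa$ be the Chebyshev polynomial of the second kind. We use the classical fact that $\operatorname{sign}U_\kappa$ is orthogonal on $[-1,1]$ to all polynomials of degree less than $\kappa$.

Transfer it affinely to a function $g$ on $[-\delta,\ell-\delta]$, extended by zero. Since $\kappa$ is even and the first zero of $U_\kappa$ is $-\cos\frac\pi{\kappa+1}$, we have $g=1$ on $(-\delta,0)$.

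Let $G$ be the $\kappa$-fold antiderivative of $g$ from the left. The vanishing moments imply that $G$ is supported on the same interval. Also $|G^{(\kappa-n)}|\le\ell^n$. Define

$$\varphi=\tau-4\delta b(x),\qquad\Omega=\{-\delta\le\varphi\le\ell-\delta\},\qquad V=D^{-\kappa}M\big[\,\cdot\,,\nabla^{\kappa-1}(G(\varphi))\big].$$

Then $\psi=D^{-\kappa}m(\partial)[G(\varphi)]$, and Lemma A.2 gives property 1.

On $\Omega$, we have $-\delta\le\tau\le5\ell$. Hence $|x|^\kappa\le2$ and $\|\nabla^ib\|\le2\kappa^i$ there. It follows that

$$\nabla\varphi/D=-\theta+O(\kappa\ell),\qquad|\nabla\varphi/D|^\kappa\le2,\qquad\|\nabla^i\varphi\|\le D\kappa^{i-1}\quad(i\ge2).$$

In particular, $\nabla\varphi\ne0$ on $\Omega$, so (8) holds almost everywhere.

By (7), a partition with $\kappa-n$ blocks contributes at most $2(\kappa\ell)^n$ to $|\psi|$. There are at most $\kappa^{2n}$ such partitions, since each arises from the singletons by $n$ mergers. Therefore, on $\Omega$,

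$$\psi=g(\varphi)\,m(\theta)+O(\kappa^3\ell).$$

The same count, with one fewer derivative, gives $|V|\le(2\ell/D)\sum_{n\ge0}(\kappa^3\ell)^n$.

On $\Omega\setminus B$, we have $-\delta\le\varphi<0$ and $b(\theta)\le b(x)\le\frac14$. So $g(\varphi)m(\theta)\ge\frac34$ almost everywhere there. This proves property 2.

The upper bounds in property 3 follow from the range and density of $\tau$. For the lower bound, $\Omega$ contains $\{-\delta/2\le\tau<0,\ b(\theta)\le\frac1{16}\}$. By Markov's inequality, the angular condition has probability at least $\frac12$. The density of $\tau$ is at least 1 for $\tau<0$. ∎

For $0\le s\le\frac14$, the function $y_s=\mathbf 1_B+s\psi$ is a probability density with respect to $\mu$. Since $-y\log y\ge y-y^2$ and $\int\psi\,d\mu=0$,

$$H(y_s\mu)-H(P_D)\ge1-\int y_s^2\,d\mu=2s\int_{B^c}\psi\,d\mu-s^2\int\psi^2\,d\mu\ge\frac{s\delta}4-Cs^2\ell.$$

Taking $s_0=c_1/\kappa^2$, with $c_1$ small, gives

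$$H(y_{s_0}\mu)-H(P_D)\ge c_2\,\ell/\kappa^4.\tag{10}$$

### D.2. The result

Apply Lemma D.1 in each of the $r$ blocks, with the components of the $w_i$ in that block as directions. Let $P^s$ be the product of the resulting laws $y_{s,l}\,\mu$, for $l=1,\dots,r$. Then $P^0$ is the target.

Replacing one factor at a time and using property 1 shows that $\mathbb E^{P^s}T=\mathbb E^{P^0}T$. The Donsker–Varadhan inequality $\log\mathbb E^Qe^T\ge\mathbb E^{P^s}T-R(P^s\|Q)$ now gives

$$\mathcal E(Q,T)\ge H(P^{s_0})-H(P^0)+\mathbb E^{P^{s_0}}\log q-\mathbb E^{P^0}\log q.\tag{11}$$

The gradient of $\log q$ is a convex combination of the gradients of the component log-densities. On $(2B)^r$, its norm is therefore at most $3\sqrt r\,D/\sigma^2$. For $s>0$, integration by parts gives

$$\frac{d}{ds}\mathbb E^{P^s}\log q=-\mathbb E^{P^s}\sum_{l=1}^r\frac{V_l(X_l)}{y_{s,l}(X_l)}\cdot\nabla_l\log q(X).$$

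We have $y_s\ge\frac12$ on $B$ and $y_s\ge s/2$ on $\Omega\setminus B$. So, in each block,

$$\int_\Omega\frac{|V|^2}{y_s}\,d\mu\le\frac{C\ell^2}{D^2}\Big(\ell+\frac\delta s\Big).$$

By Cauchy–Schwarz,

$$\big|\mathbb E^{P^{s_0}}\log q-\mathbb E^{P^0}\log q\big|\le\frac{Cr\ell}{\sigma^2}\int_0^{s_0}\sqrt{\ell+\delta/s}\;ds\le\frac{C'r\,\ell^{3/2}}{\sigma^2\kappa^2}.$$

Choose $\ell=c_3\sigma^4/\kappa^4$, with $c_3$ small enough that Lemma D.1 applies and the last bound is at most $\frac12c_2r\ell/\kappa^4$. Then (10) and (11) give

$$\mathcal E(Q,T)\ge\tfrac12c_2c_3\,r\,\sigma^4\kappa^{-8}.$$

Since $\kappa=2j$, this proves the theorem. ∎
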